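# Graph-by-Graph Minimax Bounds for Sparse Positive Semi-definite Estimation of Random Effects Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract:** An estimate of the covariance matrix of random effects should be positive semi-definite and should not report covariances that are zero. We study what these two requirements cost together when the covariances above the noise level $\nu$ lie on a graph $G$ and smaller ones are unrestricted. The setting is a linear mixed model with bounded fourth moments, fixed effects spanned by the random-effect covariates, and a design that measures all pairs of the $q$ random effects about equally well. The cost is governed by the value $\Phi_G(\nu)$ of a semi-definite program on $G$. A sum of sandwich estimators, computed in polynomial time without knowing $G$, has entrywise error and relative distortion $O(\Phi_G(\nu))$. For every graph this distortion is minimax, up to a factor of order $\log q$ and an additive term of order $\nu(\log q)^{1/2}$. For every graph of bounded degree the entrywise error is minimax, up to a factor of order $(\log q)^{1/2}$. When $\nu$ is small and $q\ge\nu^{-1-\epsilon}$, the minimax entrywise error has exact order $(k\nu)^{2/3}$ for bands of width $k\le1/\nu$, $\nu^{2/(d+2)}$ for $d$-dimensional grids, and $\log^{-2}(1/\nu)$ for complete binary trees. Either requirement alone allows order $\nu$. For a family of graphs closed under disjoint unions, uniform entrywise consistency is possible if and only if, for each degree bound, the subgraphs obeying that bound have Yu's Property A.

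*Key words and phrases:* Hard thresholding, linear mixed model, minimax lower bound, positive semi-definiteness, Property A, sandwich estimator, tapering.

## 1. Introduction

When subjects are measured repeatedly, an investigator often wants to know which regression coefficients vary between subjects and which of them vary together. The linear mixed model (Laird and Ware (1982)) puts both questions in terms of one matrix. For $m$ subjects it reads

$$Y_i=X_i\beta+Z_i\gamma_i+\varepsilon_i\qquad(i=1,\ldots,m),\tag{1.1}$$

where $Y_i$ holds the $n_i$ responses of subject $i$, $X_i$ and $Z_i$ are fixed design matrices, and the $q$ random effects $\gamma_i$ have mean zero and covariance matrix $\Sigma=[\sigma_{jk}]$. Zero rows of $\Sigma$ mark coefficients that do not vary, and the remaining zeros mark uncorrelated pairs. We call an estimate $\widehat\Sigma$ *proper* if

$$\widehat\Sigma\succeq0\qquad\text{and}\qquad\widehat\sigma_{jk}=0\ \text{ whenever }\ \sigma_{jk}=0.\tag{1.2}$$

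The first property is needed for generalized least squares and prediction. The second, when it holds with probability tending to one, is called sparsistency (Lam and Fan (2009)).

Ahn, Zhang, and Lu (2012) proposed two moment-based estimators that need no normality, and established their consistency for fixed $q$. Their hard thresholding estimator removes individual entries, but it was indefinite in their data example. Their sandwich estimator $D\widetilde\Sigma D$, with $D$ diagonal, stays positive semi-definite but removes only whole rows and columns. This leaves the question of how accurate a proper estimator can be when $q$ is large.

Related work has mostly supplied algorithms and upper bounds. Thresholding is sparsistent and has optimal rates over sparse classes (Bickel and Levina (2008b); Rothman, Levina, and Zhu (2009); Cai and Zhou (2012)). Rothman (2012), Xue, Ma, and Zou (2012), and Liu, Wang, and Zhao (2014) added definiteness by convex optimization. Duan et al. (2024) treated repeated measurements, and Chen, Wang, and Yu (2026) gave a convex moment method for selecting rows of $\Sigma$. Choi et al. (2019) showed that shrinkage toward a multiple of the identity restores definiteness, keeps the off-diagonal support, and at most doubles the operator norm error. That result does not preserve the accuracy of individual entries. On the negative side, Guillot and Rajaratnam (2012, 2015) and Damase and Pascoe (2026) showed that entrywise thresholding maps can preserve definiteness only under severe restrictions. Their results concern particular maps and do not bound the risk of arbitrary estimators.

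We give upper and lower bounds over all estimators, separately for each pattern of large covariances. We work under conditions (C1)–(C3) of Section 2, where each entry of $\Sigma$ can be estimated to a noise level $\nu$. Suppose that the covariances exceeding $\nu$ lie on the edges $j\sim k$ of a graph $G$. Let $\mathcal K$ be the set of correlation matrices indexed by the vertices, let $\|\cdot\|_2$ be the operator norm, and define

$$t_G(K)=\max_{j\sim k}\,(1-K_{jk}),\qquad \Phi_G(s)=\min_{K\in\mathcal K}\big\{t_G(K)+s\|K\|_2\big\},\tag{1.3}$$

with $t_G=0$ if there are no edges. We show that a suitable sum of sandwiches is proper with high probability and has error $O(\Phi_G(\nu))$. Up to logarithmic terms this cannot be improved, for any graph under a relative loss, and for any graph of bounded degree under the entrywise maximum norm.

The attainable accuracy therefore depends on the large-scale geometry of $G$. A path, a planar grid and a complete binary tree all have degree at most four. When $\nu$ is small and $q\ge\nu^{-1-\epsilon}$, their minimax rates are $\nu^{2/3}$, $\nu^{1/2}$ and $\log^{-2}(1/\nu)$. The loss is caused by covariances that are nonzero but too small to certify. They must be reported as zero, and the large entries must then move to restore definiteness.

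Two ideas are borrowed. Tapering by a Schur product with a positive semi-definite matrix is standard when the variables have a known ordering or location (Furrer and Bengtsson (2007); Bickel and Levina (2008a)). Here the taper is learned from the data. Operators with vanishing entries that still affect the spectrum are called ghosts in coarse geometry, and Roe and Willett (2014) tied them to the failure of Property A (Yu (2000)). Our Lemma 2 is a finite, quantitative relative of that result.

Section 2 gives the conditions and an initial estimator. Section 3 introduces the tapered sandwich estimator, and Section 4 presents the lower bounds. Section 5 derives exact rates and the criterion for consistency. Section 6 discusses limitations. Proofs are in the Appendix.

## 2. Initial Moment-based Estimator

Throughout, $q\ge2$, the variances satisfy $\sigma_{jj}\le1$, and $b\ge3$ is a fixed constant. Write $z_{ij}$ for the $j$th column of $Z_i$, $e_j$ for the $j$th coordinate vector, $|\cdot|$ for Euclidean length, and $\|\cdot\|_{\max}$ for the largest absolute entry. We assume the following for some integer $N$.

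**(C1)** Subjects are independent and $E\gamma_{ij}^4\le b$. The errors are independent of each other and of the random effects, with mean zero and variance $\sigma_\varepsilon^2>0$. Also $X_i=Z_iB$ for a matrix $B$ common to all subjects.

**(C2)** $|z_{ij}|^2\le b\sigma_\varepsilon^2$ for all $i,j$. For each $j\ne k$, at most $N$ subjects have both $z_{ij}\ne0$ and $z_{ik}\ne0$.

**(C3)** For each $j\le k$, at least $N/b$ subjects admit vectors $u,u'\in\mathbb R^{n_i}$ with disjoint supports such that $Z_i^Tu=e_j$, $Z_i^Tu'=e_k$, and $\sigma_\varepsilon^2\max(|u|^2,|u'|^2)\le b$.

Thus about $N$ subjects are informative for each entry of $\Sigma$. For example, let $\sigma_\varepsilon^2=1$. If $Z_i$ consists of two stacked identity matrices, so that $q$ traits are each measured twice, then (C2) and (C3) hold with $N=m$. They also hold with $n_i=2$ if each observation measures one trait and each pair $j\le k$ is assigned to $N$ subjects.

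The noise level is

$$\nu=(\log q/N)^{1/2}.$$

We assume throughout that $\nu\le\nu_*$, where $\nu_*\le1/2$ is a sufficiently small constant depending only on $b$.

As in Ahn, Zhang, and Lu (2012), we multiply distinct observations so that the error variance drops out. For fixed $j\le k$, arrange the subjects in (C3) into disjoint pairs $(i,i')$ and form

$$\tfrac12\big(u_i^TY_i-u_{i'}^TY_{i'}\big)\big(u_i'^TY_i-u_{i'}'^TY_{i'}\big).\tag{2.1}$$

Split these products into $\lceil32\log q\rceil$ groups of equal size, discarding any remainder. Let $\widetilde\sigma_{jk}=\widetilde\sigma_{kj}$ be the median of the group means.

**Lemma 1.** *Under* (C1) *and* (C3), *there is a constant $a\ge1$ depending only on $b$ such that, with probability at least $1-q^{-2}$,*

$$\|\widetilde\Sigma-\Sigma\|_{\max}\le a\nu.\tag{2.2}$$

Our upper bounds use only (2.2), so any other initial estimator with this property can be substituted.

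## 3. Sparse Covariance Estimator by Thresholding and Tapering

### 3.1. Hard thresholding and the two losses

Let $\widehat\Sigma^H$ have entries $\widetilde\sigma_{jk}I(|\widetilde\sigma_{jk}|>2a\nu)$. On the event (2.2) it has no false nonzero entries, and its entrywise error is at most $3a\nu$. On the same event, a nearest positive semi-definite matrix to $\widetilde\Sigma$ in $\|\cdot\|_{\max}$ has error at most $2a\nu$. So each half of (1.2) is compatible with error $O(\nu)$.

An example shows how the two halves conflict. Let $Q$ be the Laplacian of a path on $n$ vertices, whose smallest nonzero eigenvalue is at least $4/n^2$. Then

$$\Sigma=Q/4-n^{-2}(I-\mathbf 1\mathbf 1^T/n)\succeq0,$$

and all entries outside the three central diagonals equal $n^{-3}$. The entries on those diagonals sum to about $-1/n$, whereas the entries of a positive semi-definite matrix have a nonnegative sum. Every positive semi-definite tridiagonal matrix is therefore at distance at least about $1/(3n^2)$ from $\Sigma$. Deleting entries of size $\nu=n^{-3}$ forces an error of order $\nu^{2/3}$.

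For a graph $G$ on $\{1,\ldots,q\}$, let

$$\mathcal C(G)=\{\Sigma\succeq0:\ \sigma_{jj}\le1,\ \ |\sigma_{jk}|\le\nu\text{ for distinct non-adjacent }j,k\}.$$

We use two losses. One is $\|\widehat\Sigma-\Sigma\|_{\max}$. The other measures error beyond the noise level. Fix a constant $A\ge3a$, and define the *distortion* $\mathcal D(\widehat\Sigma,\Sigma)$ as the infimum of the $\eta\ge0$ such that

$$|\widehat\sigma_{jj}-\sigma_{jj}|\le A\nu+\eta,\qquad|\widehat\sigma_{jk}-\sigma_{jk}|\le A\nu+\eta|\sigma_{jk}|\qquad\text{for all }j\ne k.$$

Both estimators above have distortion zero on (2.2).

Let $r_{\max}(G)$ be the infimum of the $\eta$ for which some estimator is, with probability at least $3/4$, both proper and within $\eta$ of $\Sigma$ in $\|\cdot\|_{\max}$. This must hold for every $\Sigma\in\mathcal C(G)$, every $\beta$, and every distribution satisfying (C1). The estimator may depend on $G$. Define $r_{\mathcal D}(G)$ in the same way with the distortion as loss. Clearly

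$$r_{\max}(G)\le r_{\mathcal D}(G)+A\nu.\tag{3.1}$$

### 3.2. Tapered sandwich estimator

Write $\circ$ for the entrywise product. The estimator is computed as follows.

*Step 1 (threshold):* Compute $\widehat\Sigma^H$. Let $\widehat G$ be the graph of its nonzero off-diagonal entries, and let $\widehat I$ be the diagonal 0–1 matrix that marks its nonzero rows.

*Step 2 (choose the taper):* Find $\widehat K$ attaining $\Phi_{\widehat G}(\nu)$. That is, minimize $t+\nu R$ subject to $0\preceq K\preceq RI$, $K_{jj}=1$, $t\ge0$, and $K_{jk}\ge1-t$ on the edges of $\widehat G$.

*Step 3 (taper and load):* With $\tau\ge0$ the smallest number that makes the result positive semi-definite, put

$$\widehat\Sigma=\widehat\Sigma^H\circ\widehat K\circ\widehat K+\tau\widehat I.\tag{3.2}$$

If $\widehat K\circ\widehat K=\sum_ld_ld_l^T$ and $D_l=\mathrm{diag}(d_l)$, the first term of (3.2) equals $\sum_lD_l\widehat\Sigma^HD_l$. It is thus a sum of sandwiches of the kind used by Ahn, Zhang, and Lu (2012). Step 2 is a semi-definite program. A feasible point within a factor two of the optimum only doubles the bounds below, and can be found in polynomial time.

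**Theorem 1** (Upper Bound). *Assume* (C1) *and* (C3). *With probability at least $1-q^{-2}$, the following hold for every graph $G$ such that $\Sigma\in\mathcal C(G)$.*

(a) *$\widehat\Sigma$ is proper, and its nonzero entries have the correct signs.*

(b) *$\mathcal D(\widehat\Sigma,\Sigma)\le3a\Phi_G(\nu)$ and $\|\widehat\Sigma-\Sigma\|_{\max}\le6a\Phi_G(\nu)$.*

(c) *If $\Phi_G(\nu)<1$, then $\widehat\sigma_{jk}\neq0$ whenever $|\sigma_{jk}|>3a\nu$.*

## 4. Minimax Lower Bounds

Unless otherwise stated, $c$ and $C$ denote positive constants depending only on $b$ and $A$. We write $\Delta(G)$ for the maximum degree. Copies of a graph inside $G$ are subgraphs and need not be induced.

**Theorem 2** (Lower Bound). *Assume* (C1) *and* (C2). *The following bounds hold even if the random effects and errors are known to be normal, and $\beta$ and $\sigma_\varepsilon^2$ are known.*

(a) *For every graph $G$,*

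$$r_{\mathcal D}(G)\ge\frac{c\,\Phi_G(\nu)}{\log q}-C\nu(\log q)^{1/2},\qquad r_{\max}(G)\ge\frac{c\,\Phi_G(N^{-1/2})}{\Delta(G)+1}.$$

(b) *Suppose $G$ contains $L$ vertex-disjoint copies of a graph $H$ with $n\ge2$ vertices, and put $\theta=\{\log(2L)/\log q\}^{1/2}$. If $\Phi_H(\nu)\ge C\nu\{\theta^{-3}+(\log n)^{1/2}\}$, then*

$$r_{\mathcal D}(G)\ge c\,\theta^2\Phi_H(\nu),\qquad r_{\max}(G)\ge\frac{c\,\theta\,\Phi_H(\nu)}{\Delta(H)+1}.$$

Since $\Phi_G(N^{-1/2})\ge c\Phi_G(\nu)/(\log q)^{1/2}$, part (a) and Theorem 1 give the optimality statements in the abstract. The logarithmic factors disappear when a pattern is repeated. If $G$ is the disjoint union of $L\ge n$ copies of any $H$, then $\theta^2\ge1/2$ and $\Phi_G=\Phi_H$. Under (C1)–(C3), $r_{\mathcal D}(G)$ then has exact order $\Phi_G(\nu)$ whenever the latter exceeds $C\nu(\log n)^{1/2}$.

The proof has two parts. The first constructs, on an arbitrary graph, an analogue of the example in Section 3.1.

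**Lemma 2** (Duality). *Let $H$ be a graph, $0<s\le1$, and $\delta=\Phi_H(s)/10$. There are symmetric matrices $M,F$ and a unit vector $x$ such that:*

(a) *$M$ is supported on the diagonal and the edges of $H$, and $M+F$ is positive semi-definite with diagonal entries at most $1$;*

(b) *$x^TMx\le-\delta/2$ and $\sum_{j\ne k}|M_{jk}x_jx_k|\le1$;*

(c) *$\|F\|_{\max}\le s$, and $\sum_kF_{jk}^2\le s\delta$ for every $j$.*

The bound on the rows of $F$ matters for the statistical argument. An estimator that sees an indefinite $M$ knows that some small entries must be nonzero, and might report them safely. The row bound lets us delete a random half of these entries and double the others, with little effect on the spectrum. No particular small entry can then be certified. The second part of the proof makes this precise.

**Lemma 3** (Hiding the Small Entries). *There is an absolute constant $C_0$ with the following property. Assume* (C1) *and* (C2). *Let $G$ contain $L$ vertex-disjoint copies of a graph $H$ with $n\ge2$ vertices, whose adjacency matrix has operator norm $\alpha$. Let $0<s\le\min\{\nu,1/(4b)\}$, and suppose that $\delta=\Phi_H(s)/10\ge C_0s(\alpha+1)$. Suppose also that either*

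(i) *$p=1/2$ and $\delta\ge C_0s(\log n)^{1/2}$, or*

(ii) *$p=1/(50n^2)$.*

*If $\exp(4b^2Ns^2)\le4pL$, then, already in the normal model,*

$$r_{\max}(G)\ge\frac{\delta}{16(\alpha+33)},\qquad r_{\mathcal D}(G)\ge\frac\delta{32}-\frac{A\nu(\alpha+33)}2.$$

## 5. Rates and Consistency

### 5.1. Bands, grids, trees and expanders

The spectral gap of a graph is the second smallest eigenvalue of its Laplacian.

**Theorem 3** (Exact Rates). *Assume* (C1)–(C3). *Fix $\epsilon>0$, let $q\ge\nu^{-1-\epsilon}$, and let $\nu$ be sufficiently small. Then $r_{\max}(G)$ and $r_{\mathcal D}(G)$ both have the following exact order, which* (3.2) *attains.*

| | Graph $G$ | Order |
|---|---|---|
| (a) | band: $j\sim j'$ when $0<\lvert j-j'\rvert\le k$, with $1\le k\le1/\nu$ | $(k\nu)^{2/3}$ |
| (b) | nearest-neighbor grid $\{1,\ldots,\ell\}^d$ | $\nu^{2/(d+2)}$ |
| (c) | complete binary tree | $\log^{-2}(1/\nu)$ |
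| (d) | degree at most $\Delta$ and spectral gap at least $\lambda>0$ | $1$ |

*The implied constants, and the required bound on $\nu$, depend only on $b,A,\epsilon$, on $d$ in* (b), *and on $\Delta,\lambda$ in* (d).

Case (a) with $k=1$ describes random effects attached to successive occasions, where only neighboring occasions have appreciable covariance. When $N=m$, the best rate for a proper estimator is $(\log q/m)^{1/3}$.

### 5.2. A necessary and sufficient condition for consistency

A family $\mathcal H$ of graphs of uniformly bounded degree has *Property A* if, for every $t>0$, there is an $r$ with the following property. Each $H\in\mathcal H$ has a correlation matrix $K$ with $t_H(K)\le t$ such that $K_{jk}=0$ whenever $j$ and $k$ are at distance greater than $r$. This is the kernel form (Tu (2001)) of the property introduced by Yu (2000), required uniformly over the family.

Call a family $\mathcal G$ *consistently estimable* if the supremum of $r_{\max}(G)$, over all $G\in\mathcal G$ and all designs satisfying (C1)–(C3) with $\nu\le s$, tends to zero as $s\to0$. No bound on the degrees in $\mathcal G$ is imposed.

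**Theorem 4** (Consistency). *Let $\mathcal G$ be closed under disjoint unions, and let $\mathcal G_\Delta$ consist of all subgraphs of members of $\mathcal G$ with maximum degree at most $\Delta$. Then $\mathcal G$ is consistently estimable if and only if $\mathcal G_\Delta$ has Property A for every $\Delta$.*

For example, the taper constructed for Theorem 3(c) shows that the family of all forests, with arbitrary degrees, is consistently estimable.

## 6. Discussion

Under (C1)–(C3), one semi-definite program provides both a proper estimator and a lower bound for all proper estimators. The cost comes from selecting individual covariances. Selecting only the random effects is free: one can delete the rows of $\widetilde\Sigma$ whose entries are all at most $a\nu$ in absolute value, and project the remaining submatrix onto the positive semi-definite cone in $\|\cdot\|_{\max}$. On (2.2), this removes every null random effect and has error at most $2a\nu$.

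Several questions remain. For a general graph our bounds differ by logarithmic terms. For graphs of unbounded degree we have a general rate result for the distortion, but for the maximum norm we have only the consistency criterion and special cases such as bands. The lower bounds use $\sigma_\varepsilon^2>0$ and are not claimed for directly observed random effects. Finally, the threshold depends on $b$, and (C3) excludes generic dense designs with $n_i<q$.

## Appendix

We use three elementary facts. First, for $K\in\mathcal K$ and even $r$, the entrywise power $K^{\circ r}$ belongs to $\mathcal K$ by the Schur product theorem, and

$$t_G(K^{\circ r})\le r\,t_G(K),\qquad\sum_kK_{jk}^2=(K^2)_{jj}\le\|K\|_2.\tag{A.1}$$

Second, if $P\succeq0$ and $P_{jj}\le1$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_kg_kP_{jk}\Big)^2\le g^TPg\quad\text{for all }g.\tag{A.2}$$

Third, for a subgraph $H$ of $G$ and $0<\rho\le1$, definition (1.3) gives

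$$s\le\Phi_H(s)\le\Phi_G(s)\le1+s,\qquad\rho\,\Phi_G(s)\le\Phi_G(\rho s)\le\Phi_G(s).\tag{A.3}$$

We also bound the operator norm of a symmetric matrix by its largest absolute row sum without further comment.

**Proof of Lemma 1.** Since $u_i^TX_i\beta=e_j^TB\beta$ for every subject used, the fixed effects cancel in (2.1). The product equals $(g_j+\xi)(g_k+\xi')$, where $g=(\gamma_i-\gamma_{i'})/\sqrt2$. The variables $\xi,\xi'$ are centered, have variance at most $b$, and are independent of each other and of $g$. Also $Eg_j^4\le b$. The product therefore has mean $\sigma_{jk}$ and second moment at most $b+2b+b^2\le2b^2$.

We now apply the usual median-of-means argument (Lugosi and Mendelson (2019)). For small $\nu_*$, the group size $h$ is at least a constant multiple of $\nu^{-2}$. By Chebyshev's inequality, a group mean errs by more than $(8b^2/h)^{1/2}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $\exp(-32\log q/8)=q^{-4}$. A union bound over the entries completes the proof. $\square$

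**Proof of Theorem 1.** Work on the event (2.2). A nonzero entry of $\widehat\Sigma^H$ has $|\sigma_{jk}|>a\nu\ge\nu$ and has the sign of $\sigma_{jk}$. Hence $\widehat G\subset G$. Since $\Sigma\succeq0$, every row marked by $\widehat I$ has $\sigma_{jj}>0$.

Let $K$ be any correlation matrix, possibly data dependent, and use it in (3.2). We have $\Sigma\circ K\circ K\succeq0$ and, by (A.1),

$$\|(\widehat\Sigma^H-\Sigma)\circ K\circ K\|_2\le3a\nu\max_j\sum_kK_{jk}^2\le3a\nu\|K\|_2.$$

The unmarked rows of $\widehat\Sigma^H\circ K\circ K$ vanish, so $\tau\le3a\nu\|K\|_2$. The resulting estimator is proper, has correct signs, and satisfies

$$|\widehat\sigma_{jj}-\sigma_{jj}|\le3a\nu+3a\nu\|K\|_2,\qquad|\widehat\sigma_{jk}-\sigma_{jk}|\le3a\nu+(1-K_{jk}^2)|\sigma_{jk}|\quad(j\ne k).\tag{A.4}$$

Now take $K=\widehat K$. On the edges of $\widehat G$ we have $1-\widehat K_{jk}^2\le2t_{\widehat G}(\widehat K)$. At the other off-diagonal positions, $\widehat\sigma_{jk}=0$ and $|\sigma_{jk}|\le3a\nu$. Since $t_{\widehat G}(\widehat K)+\nu\|\widehat K\|_2\le\Phi_G(\nu)$ and $\nu\le\Phi_G(\nu)$, part (b) follows.

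For (c), an entry with $|\sigma_{jk}|>3a\nu$ survives thresholding, and then $\widehat K_{jk}\ge1-\Phi_G(\nu)>0$. $\square$

**Proof of Lemma 2.** Put $R=\delta/s$. For a nonzero vector $g$ with entries in $\{0,\pm1\}$, let $n_g=|g|^2$ and $c_g=\min\{1,(R/n_g)^{1/2}\}$. Consider the finitely many affine functions on $\mathcal K$ given by

$$1-K_{jk}\quad(j\sim k),\qquad\qquad s\,c_g\,g^TKg/n_g.\tag{A.5}$$

We claim that at each $K\in\mathcal K$ one of them exceeds $\delta$. Suppose not. Fix $j$ and $\zeta\in(0,1]$, and take $g_k=\mathrm{sgn}(K_{jk})I(|K_{jk}|\ge\zeta)$. By (A.2), $g^TKg\ge n_g^2\zeta^2$, so $c_gn_g\zeta^2\le R$. Thus either $n_g\le R$ or $(Rn_g)^{1/2}\zeta^2\le R$. In both cases $n_g\le R\zeta^{-4}$. It follows that

$$\sum_kK_{jk}^6=\int_0^16\zeta^5\,\#\{k:|K_{jk}|\ge\zeta\}\,d\zeta\le3R.$$

Using $K^{\circ6}$ in (1.3) gives $\Phi_H(s)\le6\delta+3sR=9\delta$, a contradiction.

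By the minimax theorem, there are weights $w_e,w_g\ge0$ of total mass one such that the weighted average of the functions (A.5) is at least $\delta$ on all of $\mathcal K$. Define

$$Q=\frac12\sum_{e=\{j,k\}}w_e(e_j-e_k)(e_j-e_k)^T,\qquad S=s\sum_gw_gc_g\frac{gg^T}{n_g},\qquad v_j=\sum_gw_g\frac{g_j^2}{n_g}.$$

Then $\mathrm{tr}\{(Q+S)K\}\ge\delta$ for all $K\in\mathcal K$, and $\sum_j(Q_{jj}+v_j)=1$. The identity is strictly feasible for $\mathcal K$, so semi-definite programming duality provides a vector $\mu$ with

$$Q+S\succeq\mathrm{diag}(\mu),\qquad\sum_j\mu_j\ge\delta.$$

In particular $\mu_j\le Q_{jj}+S_{jj}\le Q_{jj}+v_j$. Writing $\mu_j^\pm$ for positive and negative parts, we get $\sum_j\mu_j^-\le\sum_j\mu_j^+\le1$.

Let $y_j=(Q_{jj}+v_j+\mu_j^-)^{1/2}$, so that $1\le|y|^2\le2$. Put

$$M_{jk}=\frac{Q_{jk}-\mu_jI(j=k)}{y_jy_k},\qquad F_{jk}=\frac{S_{jk}}{y_jy_k},\qquad x=\frac y{|y|}.$$

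If $y_j=0$, then $\mu_j$ and the $j$th rows of $Q$ and $S$ vanish, and we read $0/0$ as $0$.

Part (a) follows from $Q+S\succeq\mathrm{diag}(\mu)$ and $Q_{jj}+S_{jj}-\mu_j\le y_j^2$. Since $Q\mathbf 1=0$, we have $y^TMy=-\sum_j\mu_j\le-\delta$. Also $\sum_{j\ne k}|M_{jk}|y_jy_k=\sum_ew_e\le1$. This proves (b).

For (c), write $g_jg_k=(g_jg_k)|g_k|$ and apply the Cauchy–Schwarz inequality to obtain

$$S_{jk}^2\le s^2v_k\sum_gw_gc_g^2\frac{g_j^2g_k^2}{n_g}.$$

The right side is at most $s^2v_jv_k$, so $|F_{jk}|\le s$. Dividing instead by $y_j^2y_k^2$, summing over $k$, and using $c_g^2n_g\le R$, we get $\sum_kF_{jk}^2\le s^2Rv_j/y_j^2\le s\delta$. $\square$

For the lower bounds, take $\beta=0$ and normal random effects and errors. These satisfy (C1) because $b\ge3$. Let $f_\Sigma$ denote the density of the data.

**Lemma 4.** *Assume* (C2). *If $\Sigma,\Sigma'\succeq0$ differ only in one symmetric pair of off-diagonal entries, by at most $s\le1/(4b)$, then*

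$$\int f_\Sigma^2/f_{\Sigma'}\le\exp(4b^2Ns^2).\tag{A.6}$$

*Moreover, $r_{\max}(G)\ge\nu/(8b)$ for every $G$.*

**Proof.** Let $V_i,V_i'\succeq\sigma_\varepsilon^2I$ be the two covariance matrices of $Y_i$, and put $\Gamma_i=V_i'^{-1/2}(V_i-V_i')V_i'^{-1/2}$. By (C2), $\Gamma_i$ is nonzero for at most $N$ subjects, and its Frobenius norm is at most $2bs\le1/2$. A Gaussian integral shows that the left side of (A.6) equals $\prod_i\det(I-\Gamma_i^2)^{-1/2}$. This is at most $\exp(\sum_i\|\Gamma_i\|_F^2)$, which proves (A.6).

Take $s=\nu/(4b)$, $\Sigma_0=I/2$, and $\Sigma_e=\Sigma_0+s(e_je_k^T+e_ke_j^T)$ for each pair $e=\{j,k\}$. All lie in $\mathcal C(G)$. An estimator with error below $s/2$ with probability at least $3/4$ yields disjoint events $\mathcal A_0,\mathcal A_e$ such that $P_0(\mathcal A_0)\ge3/4$ and $P_e(\mathcal A_e)\ge3/4$. Some $e$ has $P_0(\mathcal A_e)\le1/\{2q(q-1)\}$. By (A.6) and the Cauchy–Schwarz inequality, $P_e(\mathcal A_e)^2\le q^{1/4}/\{2q(q-1)\}<9/16$, a contradiction. $\square$

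**Proof of Lemma 3.** Take $M,F,x$ from Lemma 2. Note that $\delta\le1/5$.

*The prior.* Let $\mathcal P$ be the set of non-adjacent pairs of distinct vertices of $H$. For $\omega\in\{0,1\}^{\mathcal P}$, let $W(\omega)$ be the symmetric matrix with entry $\{\omega_e/(1-p)-1\}F_e$ at $e\in\mathcal P$ and zeros elsewhere. Put

$$\Sigma(\omega)=\tfrac12\{M+F+W(\omega)+\tfrac14\delta I\}.$$

Its diagonal entries are at most one. Its entry at $e\in\mathcal P$ is $\omega_eF_e/\{2(1-p)\}$, which has absolute value at most $s$ and vanishes if $\omega_e=0$.

Call $\omega$ *allowed* if $\|W(\omega)\|_2\le\delta/4$, and *good* if $\|W(\omega)\|_2\le\delta/8$. If $\omega$ is allowed, then $\Sigma(\omega)\succeq0$. Changing one coordinate of $\omega$ changes $W$ by at most $2s\le\delta/8$ in norm. So a good $\omega$ remains allowed after one change.

Let the $\omega_e$ be independent, each equal to zero with probability $p$. We claim that $\omega$ is good with probability at least $0.99$. In case (ii), all coordinates equal one with at least that probability, and then $\|W\|_2\le2pns\le\delta/8$.

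In case (i), the entries of $W$ are the $F_e$ multiplied by independent signs. Theorem 1.1 of Bandeira and van Handel (2016) states that a symmetric $n\times n$ matrix with independent $N(0,\varsigma_{jk}^2)$ entries on and above the diagonal has expected norm at most an absolute constant times

$$\max_j\Big(\sum_k\varsigma_{jk}^2\Big)^{1/2}+\max_{j,k}|\varsigma_{jk}|\,(\log n)^{1/2}.$$

By Jensen's inequality the same holds for random signs, with an extra factor $(\pi/2)^{1/2}$. By Lemma 2(c), $E\|W\|_2$ is thus at most an absolute constant times $(s\delta)^{1/2}+s(\log n)^{1/2}$. This is at most $\delta/800$ when $C_0$ is large, and Markov's inequality proves the claim.

Now draw $\Omega=(\omega^1,\ldots,\omega^L)$ with independent components, each from the above law conditioned on being allowed. Denote the law of $\Omega$ by $\pi$. Each component is still good with probability at least $0.99$. Place $\Sigma(\omega^l)$ on the $l$th copy of $H$, and zeros everywhere else. The resulting matrix lies in $\mathcal C(G)$, and we write $f_\Omega$ for the corresponding density of the data $Y$.

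*A proper estimator reports few small entries.* Fix an estimator. Let $\mathcal R(Y)$ be the set of indices $(l,e)$, with $e\in\mathcal P$, at which it is nonzero. If the estimate is proper, let $\mathcal I$ consist of the $(l,e)\in\mathcal R(Y)$ for which $\omega^l$ is good. Otherwise let $\mathcal I$ be empty. Note that a proper estimate has $\omega_e^l=1$ for all $(l,e)\in\mathcal R(Y)$.

When $\omega^l$ is good and $\omega_e^l=1$, let $\Omega^{l,e}$ be obtained by changing this coordinate to zero, and put $\Lambda_{l,e}=f_{\Omega^{l,e}}(Y)/f_\Omega(Y)$. The changed component is allowed, so $\pi(\Omega^{l,e})\ge p\,\pi(\Omega)$. Under the joint law of $(\Omega,Y)$,

$$E\sum_{(l,e)\in\mathcal I}\Lambda_{l,e}\le\frac1p\int\sum_\Omega\ \sum_{(l,e)\in\mathcal I(\Omega,Y)}\pi(\Omega^{l,e})f_{\Omega^{l,e}}(Y)\,dY\le\frac1p.\tag{A.7}$$

For the last inequality, observe that $(l,e)$ is the only index in $\mathcal R(Y)$ at which $\Omega^{l,e}$ vanishes. For each fixed $Y$, the map $(\Omega,l,e)\mapsto\Omega^{l,e}$ is therefore injective on the terms of the sum.

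For $e=\{j,k\}$ let $x_e=|x_jx_k|$, so that $\sum_ex_e^2\le1/2$. By (A.6),

$$E\sum_{(l,e)\in\mathcal I}x_e^2/\Lambda_{l,e}\le\tfrac12L\exp(4b^2Ns^2)\le2pL^2.\tag{A.8}$$

Put $T=\sum_{(l,e)\in\mathcal I}x_e$. The Cauchy–Schwarz inequality, (A.7) and (A.8) give $ET\le\sqrt2L$. Hence $P(T>8L)<1/4$. By Markov's inequality, fewer than $L/2$ components are good with probability at most $0.02$.

*The error is large.* Suppose that, throughout $\mathcal C(G)$, the estimator is proper and has loss at most $\eta$ with probability at least $3/4$. Then there is an outcome at which it is proper, its loss is at most $\eta$, $T\le8L$, and at least $L/2$ components are good. On some good copy, the reported pairs $e\in\mathcal P$ then satisfy $\sum x_e\le16$.

On that copy, let $U$ be the set of ordered pairs that are diagonal, edges of $H$, or reported pairs of $\mathcal P$. The corresponding principal submatrix of $\widehat\Sigma$ vanishes outside $U$, and

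$$\sum_U|x_jx_k|\le\alpha+33.$$

By Lemma 2 and $\delta\ge C_0s(\alpha+1)$, for large $C_0$,

$$\sum_U\sigma_{jk}x_jx_k\le\frac12\Big\{-\frac\delta2+(\alpha+1)s+\frac\delta4\Big\}+32s\le-\frac\delta{16}.$$

Since $\widehat\Sigma\succeq0$, we have $\sum_U\widehat\sigma_{jk}x_jx_k\ge0$. Therefore

$$\sum_U|\widehat\sigma_{jk}-\sigma_{jk}|\,|x_jx_k|\ge\delta/16.\tag{A.9}$$

Under the maximum norm loss, the left side of (A.9) is at most $\eta(\alpha+33)$. Under the distortion loss, Lemma 2(b) bounds it by

$$A\nu(\alpha+33)+\eta\{1+\tfrac12(1+\alpha s)+32s\}\le A\nu(\alpha+33)+2\eta.$$

Both conclusions follow. $\square$

**Proof of Theorem 2.** We begin with (b). Since $2L\le q$, we have $\theta\le1$. Take $p=1/2$ and $s=\theta\nu/(2b)$. Then $s\le\min\{\nu,1/(4b)\}$ and $\exp(4b^2Ns^2)=2L=4pL$. By (A.3),

$$\delta=\Phi_H(s)/10\ge\theta\Phi_H(\nu)/(20b).$$

For large $C$, the hypothesis gives $\delta\ge C_0s(\log n)^{1/2}$. Write $\Delta=\Delta(H)$, and recall that $\alpha\le\Delta$.

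If $\delta\ge C_0s(\Delta+1)$, Lemma 3 gives $r_{\max}(G)\ge c\delta/(\Delta+1)$. Otherwise $\delta/(\Delta+1)<C_0\nu$, and Lemma 4 gives the same bound.

For the distortion, choose $C_1\ge\max(C_0,4)$, depending only on $A$, so that $\delta\ge C_1\nu(\alpha+1)$ makes the second bound of Lemma 3 at least $\delta/64$. If $\delta\ge C_1\nu(\Delta+1)$, we are done.

Otherwise $H$ contains a star $H'$ with $h=\lfloor\delta/(C_1\nu)\rfloor$ leaves. Its adjacency matrix has norm $\sqrt h$. The hypothesis $\Phi_H(\nu)\ge C\nu\theta^{-3}$ ensures that $h\ge(80bC_1/\theta)^2$ when $C$ is large. The star has diameter two and $sh\le1/4$, so inequality (A.10) below gives

$$\delta':=\Phi_{H'}(s)/10\ge sh/20\ge C_1\nu(\sqrt h+1).$$

This also implies $\delta'\ge C_0s\{\log(h+1)\}^{1/2}$. Lemma 3 applied to $H'$ now yields

$$r_{\mathcal D}(G)\ge\delta'/64\ge c\,\theta\delta\ge c\,\theta^2\Phi_H(\nu).$$

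For (a), take $H=G$ and $L=1$, so that $\theta^2=\log2/\log q$. If the hypothesis of (b) holds, the bound on $r_{\mathcal D}$ follows from (b). If it fails, then $\Phi_G(\nu)/\log q\le C\nu(\log q)^{1/2}$, and the bound is trivial.

For $r_{\max}$, note that $s$ is now a constant multiple of $N^{-1/2}$, so $\delta\ge c\Phi_G(N^{-1/2})$. If $\delta\ge C_0s(\log q)^{1/2}$, the argument given for (b) applies. Otherwise $\delta\le C_0\nu$, and Lemma 4 suffices. $\square$

**Lemma 5.** *Let $H$ be connected, with $n\ge2$ vertices, diameter $d_H$ and spectral gap $\lambda$. Then*

$$\Phi_H(s)\ge\tfrac12\min(d_H^{-2},\,sn),\qquad\Phi_H(s)\ge\tfrac12\min\{\lambda/\Delta(H),\,sn\}.\tag{A.10}$$

**Proof.** Write $K\in\mathcal K$ as the Gram matrix of unit vectors $v_j$, so that $1-K_{jk}=|v_j-v_k|^2/2$, and let $t=t_H(K)$. By the triangle inequality, the average of $1-K_{jk}$ over all $n^2$ pairs is at most $d_H^2t$. The same average equals

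$$\frac1n\sum_j|v_j-\bar v|^2\le\frac1{n\lambda}\sum_{\{j,k\}:\,j\sim k}|v_j-v_k|^2\le\frac{\Delta(H)\,t}\lambda.$$

If the average is at most $1/2$, then $\|K\|_2\ge\mathbf 1^TK\mathbf 1/n\ge n/2$. Otherwise $t$ exceeds both $1/(2d_H^2)$ and $\lambda/\{2\Delta(H)\}$. $\square$

We also need expanders of every size. There are absolute constants $\Delta_0\ge2$ and $\lambda_0>0$ such that, for each $k\ge2$, some graph $\mathcal X_k$ on $k$ vertices has degree at most $\Delta_0$ and spectral gap at least $\lambda_0$. Random 4-regular graphs serve for large $k$ (Friedman (2008)), and paths serve for the finitely many others. Let $\mathcal X_1$ be a single vertex.

**Proof of Theorem 3.** *Upper bounds.* By Theorem 1 it suffices to bound $\Phi_G(\nu)$. For vertices in $\mathbb Z^d$ and $w\ge1$, the matrix $K_{jj'}=\exp(-|j-j'|^2/w^2)$ is a correlation matrix with row sums at most $(3w)^d$. If all edges have length at most $k$, it gives

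$$\Phi_G(\nu)\le k^2/w^2+\nu(3w)^d.$$

Take $w=k(k\nu)^{-1/3}$ in (a), and $w=\nu^{-1/(d+2)}$ in (b).

For a tree of degree at most $\Delta$ and an integer $r\ge2$, choose a root and attach a path of $r$ new vertices above it. For each original vertex $j$, let $j(i)$ be its $i$th ancestor, and define the unit vector

$$v_j=(2/r)^{1/2}\sum_{i=0}^r\sin(\pi i/r)\,e_{j(i)}.$$

A vertex and its parent have inner product $\cos(\pi/r)$. Vertices at distance greater than $2r$ have orthogonal vectors. Hence

$$\Phi_G(\nu)\le\pi^2/(2r^2)+\nu(\Delta+1)^{2r}.$$

For (c), take $\Delta=3$ and $r=\lfloor\log(1/\nu)/6\rfloor$. For (d), use $\Phi_G(\nu)\le2$.

*Lower bounds.* All four rates are of larger order than $\nu$, so by (3.1) it suffices to treat $r_{\max}$. In each of (a)–(c) we choose a graph $H$ of bounded degree with $n\le1/\nu$ vertices.

In (a), let $r=\lfloor(k\nu)^{-1/3}\rfloor$, and let $H$ be the Cartesian product of $\mathcal X_k$ and a path on $r$ vertices. It embeds in any $rk$ consecutive indices, with $\mathcal X_k$ placed on each successive set of $k$ indices and $j$ joined to $j+k$. Its spectral gap is at least $\min(\lambda_0,4/r^2)$. By (A.10), $\Phi_H(\nu)\ge c\min(r^{-2},\nu rk)\ge c(k\nu)^{2/3}$.

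In (b), let $H$ be a box of side $r=\lfloor\nu^{-1/(d+2)}\rfloor$. Its diameter is at most $dr$, so $\Phi_H(\nu)\ge c\nu^{2/(d+2)}$.

In (c), let $H$ be the largest complete binary tree with at most $1/\nu$ vertices. It has at least $1/(3\nu)$ vertices and diameter $O(\log(1/\nu))$, so $\Phi_H(\nu)\ge c\log^{-2}(1/\nu)$.

In each case $G$ contains $L\ge cq/n\ge cq^{\epsilon/(1+\epsilon)}$ disjoint copies of $H$, so $\theta$ is bounded below. Also $\Phi_H(\nu)\ge c\nu^{2/3}$ and $\log n\le\log(1/\nu)$. The hypothesis of Theorem 2(b) therefore holds for small $\nu$, and the lower bounds follow.

In (d), $qN^{-1/2}=q\nu(\log q)^{-1/2}\ge q^{\epsilon/(1+\epsilon)}(\log q)^{-1/2}\ge c$. Hence $\Phi_G(N^{-1/2})\ge c$ by (A.10), and Theorem 2(a) applies. $\square$

The next lemma uses the square-root approximation familiar from the kernel characterizations of Property A (Tu (2001)).

**Lemma 6.** *A family $\mathcal H$ of graphs of degree at most $\Delta$ has Property A if and only if $\sup_{H\in\mathcal H}\Phi_H(s)\to0$ as $s\to0$.*

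**Proof.** A correlation matrix that vanishes beyond distance $r$ has norm at most $(\Delta+1)^r$. So Property A implies the stated limit.

Conversely, assume the limit and fix $0<t<1/2$. There is an $R$ such that every $H\in\mathcal H$ has $K\in\mathcal K$ with $t_H(K)\le t$ and $\|K\|_2\le R$. Put $P=K^{\circ4}$. Obtain $P'$ from $P$ by deleting the entries at which $|K_{jk}|<\zeta$. By (A.1), both matrices have norm at most $R$, $P'$ has at most $R/\zeta^2$ nonzero entries per row, and $\|P-P'\|_2\le\zeta^2R$.

Choose a polynomial $\psi$ within $t/2$ of the square root on $[0,R]$. Then choose $\zeta$, depending only on $t$ and $R$, so that $\|\psi(P')-P^{1/2}\|_2\le t$. The matrix $\psi(P')$ has at most $r$ nonzero entries per row, where $r$ depends only on $t$ and $R$. Its columns $v_j$ have lengths in $[1-t,1+t]$ and satisfy $|v_j-v_k|\le(8t)^{1/2}+2t$ on edges.

For each coordinate $l$, the set $\{j:v_j(l)\ne0\}$ has at most $r$ vertices. Replace coordinate $l$ by one new coordinate for each connected component that this set induces in $H$, and place $v_j(l)$ in the coordinate of the component containing $j$. Lengths and inner products across edges are unchanged, while vertices at distance greater than $r$ now have orthogonal vectors. After normalization, the Gram matrix has $t_H=O(t)$ with an absolute constant. This proves Property A. $\square$

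**Proof of Theorem 4.** *Necessity.* Suppose $\mathcal G_\Delta$ lacks Property A. By Lemma 6 there is a $c_0>0$ such that, for every small $s_0$, some $G_1\in\mathcal G$ has a subgraph $H$ of degree at most $\Delta$ with $\Phi_H(s_0)\ge c_0$. Let $n\ge2$ be its number of vertices, and put $p=1/(50n^2)$.

Let $G\in\mathcal G$ consist of $L$ copies of $G_1$, with $L$ so large that $4pL\ge q^{1/4}$. Use the stacked identity design of Section 2 with $N=\lceil s_0^{-2}\log q\rceil$, so that $s_0/2\le\nu\le s_0$. Take $s=\nu/(4b)$. Then $\exp(4b^2Ns^2)=q^{1/4}$, and $\delta=\Phi_H(s)/10\ge c_0/(80b)$ by (A.3).

For small $s_0$, Lemma 3 applies in case (ii). It bounds $r_{\max}(G)$ below by a positive constant that does not depend on $s_0$. So $\mathcal G$ is not consistently estimable.

*Sufficiency.* Suppose every $\mathcal G_\Delta$ has Property A. We first show that some complete bipartite graph is contained in no member of $\mathcal G$. Otherwise $\mathcal G_{\Delta_0}$ contains, for every $k$, the bipartite graph $\mathcal X_k'$ obtained by subdividing each edge of $\mathcal X_k$ once. Restricting a correlation matrix to the original vertices and using (A.10) gives

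$$\Phi_{\mathcal X_k'}(s)\ge\Phi_{\mathcal X_k}(s)/4\ge\min(\lambda_0/\Delta_0,\,sk)/8,$$

which contradicts Lemma 6.

The theorem of Kővári, Sós, and Turán (1954) states that graphs omitting a fixed complete bipartite graph have $o(h^2)$ edges on $h$ vertices, uniformly as $h\to\infty$. It therefore applies to all subgraphs of members of $\mathcal G$.

Fix $\eta\in(0,1)$, and suppose $\nu\le\min(\eta/a,\eta^2/2)$. Let $G\in\mathcal G$ and $\Sigma\in\mathcal C(G)$, and work on the event (2.2). Let $H$ be the graph of the pairs with $|\widetilde\sigma_{jk}|>2\eta$. Its edges have $|\sigma_{jk}|>\eta$, so $H\subset G$. Its non-edges have $|\sigma_{jk}|\le3\eta$.

Suppose a vertex $j$ has $h$ neighbors in $H$, and that they span $h'$ edges of $G$. Apply (A.2) to $\Sigma$, with $g_k=\mathrm{sgn}(\sigma_{jk})$ on these neighbors and zero elsewhere. This gives

$$h^2\eta^2\le h+2h'+h^2\nu.$$

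Since $h'=o(h^2)$ and $\nu\le\eta^2/2$, we obtain $h\le\Delta$ for some $\Delta$ depending only on $\eta$ and $\mathcal G$. Thus $H\in\mathcal G_\Delta$.

Now use in (3.2) the taper that attains $\Phi_H(\nu)$. The estimator is proper, and by (A.4) its entrywise error is at most

$$3\eta+6a\sup_{H\in\mathcal G_\Delta}\Phi_H(\nu).$$

By Lemma 6 the second term tends to zero with $\nu$. Since $\eta$ was arbitrary, $\mathcal G$ is consistently estimable. $\square$
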